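# How much does symmetry accelerate multisplitting methods for horizontal linear complementarity problems?

Claude

*Autonomous unpublished manuscript*

**Summary**

We ask whether symmetry makes a horizontal linear complementarity problem $Az-Bw=q$ faster to solve in parallel. The answer depends on a hypothesis from the convergence theory of modulus-based multisplitting: that $A$ dominates the off-diagonal entries of $B$, after scaling.

If $A$ is a symmetric $H_+$-matrix and dominates $B$, we give a multisplitting method that converges globally at the Chebyshev rate, with steps whose cost is proportional to that of a Jacobi step. The governing condition number $\kappa$ is thus replaced by $\kappa^{1/2}$. Polynomial acceleration of the Jacobi method near the solution cannot go below $\kappa^{3/5}$ in the worst case.

For symmetric, strictly diagonally dominant matrices without domination, we determine, up to absolute constants, the number of rounds of neighbor communication needed for small tolerances and large dimensions. It is governed by the geometric mean of the condition numbers of $A$ and $B$, with an explicit logarithmic correction. When the two are equal, the modulus-based Jacobi method is already optimal among such methods.

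**KEYWORDS**

horizontal linear complementarity problems, matrix multisplitting, modulus-based methods, parallel computing, lower bounds

## 1 | INTRODUCTION

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\qquad z^Tw=0. \tag{1}$$

The case $B=I$ is the linear complementarity problem (LCP).

Large sparse HLCPs are often treated by splitting. Bai's modulus-based methods [2] were carried over to (1) in Reference 3 and analyzed further in Reference 4. Projected methods for diagonally dominant matrices appear in Reference 5, and iterations and error bounds for extended HLCPs in Reference 6. Building on multisplittings for linear systems [7] and LCPs [8], Mezzadri [1] introduced modulus-based multisplitting (MM) methods for (1), including Jacobi (MMJ) and accelerated overrelaxation (MMAOR) versions. A two-step variant followed [9]. The convergence theorems of Reference 1 concern $H_+$-matrices with matching signs, and their hypotheses imply the *domination condition*

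$$|b_{ij}|/b_{jj}\le |a_{ij}|/a_{jj},\qquad i\ne j. \tag{2}$$

The experiments in Reference 1 distinguish symmetric from nonsymmetric matrices, but its theorems do not. For linear systems and LCPs, symmetry replaces the condition number by its square root in the iteration count [10,11]. This rests on an underlying convex quadratic program. For the HLCP that route is closed, since $B^{-1}A$ is nonsymmetric unless the symmetric matrices $A$ and $B$ commute. We know of no square-root rate for general problems of this kind by an iteration with the cost of MMJ.

Hence, we ask what symmetry is worth for an HLCP, and whether (2) affects the answer. We count rounds of communication between coupled unknowns. The resulting class of *local* methods, defined in Section 4.2, contains MMAOR with any parameters and any number of processors. Write $A=D_A-C_A$ with $D_A$ the diagonal of $A$, let $\rho$ be the spectral radius of $D_A^{-1}|C_A|$, and set $\kappa=(1+\rho)/(1-\rho)$. We prove three results.

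1. If $A$ is a symmetric $H_+$-matrix and (2) holds, a new multisplitting converges globally with factor $(\kappa^{1/2}-1)/(\kappa^{1/2}+1)$, against $(\kappa-1)/(\kappa+1)$ for MMJ. It uses $\rho$ and a positive scaling vector as input, and needs no sign condition. No local method has a smaller worst-case factor.

2. On the same class, polynomial acceleration of MMJ within the orthant of the solution has worst-case factor at least $(\kappa^{3/5}-1)/(\kappa^{3/5}+1)$. So the first result cannot be obtained by Chebyshev or Anderson extrapolation of MMJ.

3. Drop (2), and let $A,B$ be symmetric and diagonally dominant with ratios $1/2\le\rho_B\le\rho_A<1$. Define $\kappa_A,\kappa_B$ from these ratios as above. Let $H$ bound both $n$ and the quotients of diagonal entries of $A$. For $\varepsilon\le\min\{2^{-8},\kappa_B/\kappa_A\}$ and $H\ge\kappa_A\log(1/\varepsilon)$, the best local method needs
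$$\Theta\Big(\min\big\{\kappa_A,\sqrt{\kappa_A\kappa_B\log H}\big\}\log(1/\varepsilon)\Big)$$
rounds, in the worst case, to reduce a weighted 1-norm error by the factor $\varepsilon$.

Several of our tools are known. Method 1 is a Peaceman–Rachford iteration [12] on copies of the unknowns, as in decentralized ADMM [15,16]. Its contraction estimate is of the type proved by Giselsson and Boyd [13,14]. Our observation is that symmetry and (2) provide weights for which the estimate holds edge by edge, without an objective function. The shift in Method 2 resembles that of Reference 17. The lower bounds use the propagation argument of References 11 and 18 and the conformal mapping technique surveyed in Reference 19. Example 2 was suggested by Parrondo's ratchet [20] and by the Carne–Varopoulos bound [21].

Section 2 formulates the methods and Section 3 proves their convergence. Section 4 constructs the test problems that give the lower bounds. Section 5 concludes.

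## 2 | REFLECTED MULTISPLITTING ITERATIONS FOR HLCPS

### 2.1 | Notation and preliminaries

Inequalities and absolute values are entrywise, $x^\pm=(|x|\pm x)/2$, and $\mathbf 1$ is the vector of ones. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $A=D_A-C_A$ and $B=D_B-C_B$, and always assume that the diagonal parts $D_A,D_B$ are positive. Then $A$ is an $H_+$-matrix if $D_A^{-1}|C_A|$ has spectral radius less than one. We set

$$D=D_A=\operatorname{diag}(d_i),\qquad \Omega=D_AD_B^{-1}=\operatorname{diag}(\omega_i),\qquad \Gamma=\frac{\max_i d_i}{\min_i d_i},\qquad \|x\|_D^2=x^TDx.$$

By the modulus substitution [3], the solutions of (1) are the pairs $z=x^+$, $w=\Omega x^-$ for which

$$r(x):=Ax^+-B\Omega x^--q=0.$$

In components,

$$r_i(x)=d_ix_i-\sum_{j\ne i}\phi_{ij}(x_j)-q_i,\qquad \phi_{ij}(t)=-a_{ij}t^++b_{ij}\omega_jt^-.$$

The MM iteration of Reference 1, with $\gamma=2$, splitting matrices $M_{A_k},M_{B_k}$ and diagonal weights $E_k$, reads

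$$x^{(m+1)}=x^{(m)}-2\sum_{k=1}^{\ell}E_k(M_{A_k}+M_{B_k}\Omega)^{-1}r(x^{(m)}). \tag{3}$$

With our $\Omega$, MMJ is $x^{(m+1)}=x^{(m)}-D^{-1}r(x^{(m)})$.

Let $K$ be the symmetric matrix with zero diagonal and

$$k_{ij}=\max\{|a_{ij}|,\ |a_{ji}|,\ |b_{ij}|\omega_j,\ |b_{ji}|\omega_i\},\qquad i\neq j.$$

Then $\phi_{ij}$ is Lipschitz with constant $k_{ij}$. We consider two classes of problems.

**Assumption I.** *A vector $u>0$ and a number $\rho\in(0,1)$ with $Ku\le\rho Du$ are given.*

Under this assumption, we put

$$\kappa=\frac{1+\rho}{1-\rho},\qquad \tau=\sqrt{1-\rho^2},\qquad \sigma=\sqrt{\frac{1-\tau}{1+\tau}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

If $A$ is a nondiagonal symmetric $H_+$-matrix and (2) holds, then $K=|C_A|$. Assumption I then holds with $\rho$ the spectral radius of $D^{-1}|C_A|$ and $u$ assembled from the Perron vectors of its irreducible blocks. If $A$ is strictly diagonally dominant, one can instead take $u=\mathbf 1$ and the dominance ratio.

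**Assumption II.** *The matrix $A$ is symmetric and, for given numbers $1/2\le\rho_B\le\rho_A<1$,*

$$\sum_{i\ne j}|a_{ij}|\le\rho_Aa_{jj},\qquad \sum_{i\ne j}|b_{ij}|\le\rho_Bb_{jj},\qquad j=1,\dots,n.$$

Here we put $\delta_A=1-\rho_A$ and $\kappa_A=(1+\rho_A)/\delta_A$, and similarly for $B$. If $B$ is also symmetric, the ordering $\rho_B\le\rho_A$ can be arranged by exchanging $z$ and $w$.

The following standard estimate is our baseline. References 5 and 6 use related hypotheses.

**Lemma 1.** *The MMJ map is a contraction with factor $\rho$ in $\|\cdot\|_D$ under Assumption I, and with factor $\rho_A$ in $\|D\,\cdot\|_1$ under Assumption II. In either case, $r$ has a unique zero $x^*$.*

*Proof.* The map is $x\mapsto D^{-1}(C_Ax^+-C_B\Omega x^-+q)$. Denote differences by $\Delta$. Under Assumption I, the increment of the map is bounded entrywise by $D^{-1}K|\Delta x|$. The matrix $D^{-1}K$ is self-adjoint for $\|\cdot\|_D$ and has spectral radius at most $\rho$. Under Assumption II, the norm of the increment is at most $\rho_A\|D\Delta x^+\|_1+\rho_B\|D\Delta x^-\|_1$, and $|\Delta x^+|+|\Delta x^-|=|\Delta x|$. ∎

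### 2.2 | Formulating the reflected multisplitting method

Let Assumption I hold, and call $\{i,j\}$ an edge if $k_{ij}>0$. An index that lies on no edge has $x_i^*=q_i/d_i$ and is removed. For each ordered pair $(i,j)$ forming an edge, define

$$p_{ij}=\frac{k_{ij}u_j}{(Ku)_i},\qquad g_{ij}(t)=\frac{\phi_{ij}(t)}{d_ip_{ij}}+\frac{q_i}{d_i}.$$

Then $\sum_jp_{ij}=1$, and $r(x)=0$ is equivalent to

$$x_i=\sum_jp_{ij}\,g_{ij}(x_j)\qquad\text{for all } i. \tag{4}$$

This is a multisplitting with one piece per edge. The weighting matrix of $\{i,j\}$ has the diagonal entries $p_{ij}$ and $p_{ji}$ in positions $i$ and $j$, and these matrices sum to $I$. In contrast to (3), each piece will keep its own variables and reflect them about the weighted average.

**Method 1** (Reflected multisplitting). Given $x^{(0)}$, set

$$y^{(0)}_{ij}=x_i^{(0)}+\tau^{-1}\big(x_i^{(0)}-g_{ij}(x_j^{(0)})\big).$$

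For $m=0,1,\dots$, solve independently on each edge

$$(1+\tau)\xi_{ij}-g_{ij}(\xi_{ji})=\tau y^{(m)}_{ij},\qquad (1+\tau)\xi_{ji}-g_{ji}(\xi_{ij})=\tau y^{(m)}_{ji}. \tag{5}$$

Then set

$$v_{ij}=2\xi_{ij}-y_{ij}^{(m)},\qquad x_i^{(m+1)}=\sum_jp_{ij}v_{ij},\qquad y_{ij}^{(m+1)}=2x_i^{(m+1)}-v_{ij}. \tag{6}$$

The symmetry of $K$ enters through the inequality

$$(d_ip_{ij})(d_jp_{ji})=k_{ij}^2\,\frac{d_iu_i}{(Ku)_i}\,\frac{d_ju_j}{(Ku)_j}\ \ge\ \frac{k_{ij}^2}{\rho^2}. \tag{7}$$

*Remark 1.* System (5) needs no inner iteration. Put $\psi_{ij}(t)=(g_{ij}(t)+\tau y_{ij}^{(m)})/(1+\tau)$. By (7), $\psi_{ij}\circ\psi_{ji}$ is a contraction of $\mathbb R$. Its unique fixed point is $\xi_{ij}$, which therefore has the sign of $\psi_{ij}(\psi_{ji}(0))$. Once both signs are known, (5) is a linear system of order two. Thus an iteration takes $O(1)$ operations per edge and one exchange between neighbors. The iterates do not depend on how the indices are assigned to processors.

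### 2.3 | A two-stage method for problems without domination

Let Assumption II hold. Choose an integer $N$ with $1\le N\le\delta_B/\delta_A$, and put

$$\lambda=\rho_B^{1/N},\qquad \eta=\frac{\lambda\delta_A}{1-\lambda},\qquad c_s=\frac{(1-\lambda)\lambda^{N-s}}{\delta_B},\quad s=1,\dots,N.$$

The $c_s$ sum to one. From $1-\lambda^N\le N(1-\lambda)$ and $1-\lambda\le-\log\lambda$, together with $\rho_B\ge1/2$, we get

$$\delta_A\le\delta_B/N\le1-\lambda\le2\delta_B/N,\qquad \eta\le1. \tag{8}$$

Given a pair $(z,w)$, set $z_0=z$ and consider the $N$ coupled problems

$$(A+\eta D)z_s-D_Bw_s=q+\eta Dz_{s-1}-C_Bw,\qquad z_s,w_s\ge0,\quad z_s^Tw_s=0. \tag{9}$$

In the unknowns $4^{-s}z_s$ and $4^{-s}w_s$, $s=1,\dots,N$, they form one HLCP with matrices

$$\hat A=I_N\otimes(A+\eta D)-\tfrac\eta4S\otimes D,\qquad \hat B=I_N\otimes D_B,$$

where $S$ is the lower shift matrix of order $N$. We mark the quantities of this problem by hats. Thus

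$$\hat D=(1+\eta)I_N\otimes D,\qquad \hat K=I_N\otimes|C_A|+\tfrac\eta4(S+S^T)\otimes D.$$

Since $A$ is symmetric, Assumption I holds with $\hat u=\mathbf 1$ and $\hat\rho=(\rho_A+\eta/2)/(1+\eta)$. By (8) and $\delta_A+\eta=\delta_A/(1-\lambda)$,

$$\hat\kappa\le\frac{2(1+\eta)}{\delta_A+\eta/2}\le\frac{8}{\delta_A+\eta}\le\frac{16\,\delta_B}{N\delta_A}. \tag{10}$$

The modulus variable of this problem has blocks

$$X_s=4^{-s}\big(z_s-(1+\eta)^{-1}\Omega^{-1}w_s\big). \tag{11}$$

Let $m_0$ be the least positive integer such that

$$4^{N+1}\sqrt{Nn\Gamma}\,\big(1+\sqrt{\hat\kappa}\big)\,\hat\sigma^{m_0}\le\delta_A. \tag{12}$$

**Method 2** (Two-stage reflected multisplitting). Start from $z=(x^{(0)})^+$ and $w=\Omega(x^{(0)})^-$. For $t=1,2,\dots$:

1. Apply $m_0$ iterations of Method 1 to the stacked problem (9). Start from (11) with every $(z_s,w_s)$ replaced by $(z,w)$, and call the result $\tilde X$.
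2. Set $\tilde z_s=4^s\tilde X_s^+$ and $\tilde w_s=4^s(1+\eta)\Omega\tilde X_s^-$.
3. Replace $(z,w)$ by $(\tilde z_N,\sum_sc_s\tilde w_s)$, and output $x^{(t)}=z-\Omega^{-1}w$.

All $N$ copies of an index are kept on the same processor. One outer step then takes $m_0+O(1)$ rounds of exchanges between neighbors. Each round costs $O(N)$ operations per nonzero entry of $A$ and $B$.

## 3 | CONVERGENCE ANALYSIS

**Theorem 1.** *Under Assumption I, for all $q$ and $x^{(0)}$, the iterates of Method 1 satisfy*

$$\|x^{(m)}-x^*\|_D\le(1+\sqrt\kappa)\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^m\|x^{(0)}-x^*\|_D.$$

*Proof.* Equip the arrays $y=(y_{ij})$ with the Euclidean norm $\|y\|^2=\sum d_ip_{ij}y_{ij}^2$. The map $(Jx)_{ij}=x_i$ is an isometry from $\|\cdot\|_D$, and its adjoint is $(J^*y)_i=\sum_jp_{ij}y_{ij}$. Hence $2JJ^*-I$ is an orthogonal reflection.

Define $G(\xi)_{ij}=g_{ij}(\xi_{ji})$. By (7),

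$$\|G(\xi)-G(\xi')\|^2\le\sum\frac{k_{ij}^2}{d_ip_{ij}}|\xi_{ji}-\xi'_{ji}|^2\le\rho^2\|\xi-\xi'\|^2. \tag{13}$$

Equations (5) and (6) become

$$\tau y^{(m)}=(1+\tau)\xi-G(\xi),\qquad \tau v=G(\xi)-(1-\tau)\xi,$$

$$x^{(m+1)}=J^*v,\qquad y^{(m+1)}=(2JJ^*-I)v.$$

Apply one step to two arrays, and let $a$ and $b$ be the resulting differences of $\xi$ and of $G(\xi)$. When the squares are expanded, the mixed terms cancel:

$$(1-\tau)\|(1+\tau)a-b\|^2-(1+\tau)\|b-(1-\tau)a\|^2=2\tau\big(\rho^2\|a\|^2-\|b\|^2\big).$$

The right-hand side is nonnegative by (13). Therefore

$$\|\Delta x^{(m+1)}\|_D\le\|\Delta v\|=\|\Delta y^{(m+1)}\|\le\sigma\|\Delta y^{(m)}\|. \tag{14}$$

Next, put $f=Jx^*-G(Jx^*)$ and $y^*=Jx^*+f/\tau$. By (4), $J^*f=0$. A step from $y^*$ gives $\xi=Jx^*$ and $v=Jx^*-f/\tau$, so it returns $x^*$ and $y^*$. Finally, (13) and the choice of $y^{(0)}$ give

$$\|y^{(0)}-y^*\|\le\Big(1+\frac{1+\rho}{\tau}\Big)\|x^{(0)}-x^*\|_D=(1+\sqrt\kappa)\|x^{(0)}-x^*\|_D.$$

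Iterating (14) proves the claim. ∎

*Remark 2.* In the symmetric test problem of Reference 1, $A$ is the five-point Laplacian on an $h\times h$ grid. There $\rho=\cos(\pi/(h+1))$ and $u$ is a product of sines. If $z^*>0$ and the initial error is a positive multiple of $u$, the MMJ error shrinks by exactly $\rho$ per step. For $h=1024$, a reduction by $10^{-6}$ then takes about $2.9\times10^6$ steps. Theorem 1 guarantees it in fewer than $6700$ steps for every $q$. This compares worst cases: the particular $q$ used in Reference 1 is much easier for MMJ, and we claim no gain for it.

**Theorem 2.** *Under Assumption II, with $1\le N\le\delta_B/\delta_A$, the iterates of Method 2 satisfy, for all $q$ and $x^{(0)}$,*

$$\|D(x^{(t)}-x^*)\|_1\le\frac{\delta_B}{\delta_A}\Big(1-\frac{\delta_B}2\Big)^t\|D(x^{(0)}-x^*)\|_1. \tag{15}$$

*For $0<\varepsilon\le\min\{1/2,\kappa_B/\kappa_A\}$, the number of rounds needed to reduce this error by the factor $\varepsilon$ is*

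$$O\left(\sqrt{\frac{\kappa_A\kappa_B}{N}}\,\big(N+\log(n\Gamma\kappa_A)\big)\log\frac1\varepsilon\right). \tag{16}$$

*Proof.* We follow the quantity

$$\mathcal E(z,w)=\delta_A\|D(z-z^*)\|_1+\delta_B\|D_B(w-w^*)\|_1$$

through one outer step, writing $\mathcal E$ for its value at the start of the step.

First, let $(z_s,w_s)$ be the exact solution of (9), which exists by Lemma 1. Put

$$a_s=\|D(z_s-z^*)\|_1,\qquad b_s=\|D_B(w_s-w^*)\|_1,\qquad b=\|D_B(w-w^*)\|_1.$$

Subtracting (1) from (9) gives

$$(1+\eta)D(z_s-z^*)-D_B(w_s-w^*)=C_A(z_s-z^*)+\eta D(z_{s-1}-z^*)-C_B(w-w^*).$$

By complementarity, $(z_s-z^*)_i(w_s-w^*)_i\le0$ for every $i$. The 1-norm of the left-hand side is therefore $(1+\eta)a_s+b_s$. That of the right-hand side is at most $\rho_Aa_s+\eta a_{s-1}+\rho_Bb$. Rearranging and multiplying by $1-\lambda$, we obtain

$$\delta_Aa_s+(1-\lambda)b_s\le\lambda\delta_Aa_{s-1}+(1-\lambda)\rho_Bb. \tag{17}$$

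Multiply (17) by $\lambda^{N-s}$ and sum over $s$. The terms $a_s$ telescope, and $\lambda^N=\rho_B$, so

$$\mathcal E\Big(z_N,\sum_sc_sw_s\Big)\le\delta_Aa_N+\delta_B\sum_sc_sb_s\le\rho_B\,\mathcal E. \tag{18}$$

Induction in (17) also gives

$$\delta_Aa_s+(1-\lambda)b_s\le\lambda^s\delta_Aa_0+(1-\lambda^s)b\le\mathcal E.$$

By (8), $a_s+b_s\le\mathcal E/\delta_A$ for $1\le s\le N$. Likewise, $a_0+b\le\mathcal E/\delta_A$.

We now bound the error of the inner iteration. Let $X$ be the exact vector (11) and $X^{(0)}$ the starting vector. Then

$$\|\hat D(X^{(0)}-X)\|_1\le\sum_{s=1}^N4^{-s}\big[(1+\eta)(a_0+a_s)+b+b_s\big]\le2\mathcal E/\delta_A.$$

For every vector $V$,

$$(\min_i\hat d_i)^{1/2}\|V\|_{\hat D}\le\|\hat DV\|_1\le(\operatorname{tr}\hat D)^{1/2}\|V\|_{\hat D},$$

and the quotient of these two constants is at most $\sqrt{Nn\Gamma}$. Theorem 1 and (12) therefore yield $\|\hat D(\tilde X-X)\|_1\le4^{-N}\mathcal E/2$. Consequently,

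$$\sum_s\big(\|D(\tilde z_s-z_s)\|_1+\|D_B(\tilde w_s-w_s)\|_1\big)\le4^N\|\hat D(\tilde X-X)\|_1\le\mathcal E/2.$$

Since $\delta_A\le\delta_B$ and $c_s\le1$, the inexact solution adds at most $\delta_B\mathcal E/2$ to (18). Each outer step thus multiplies $\mathcal E$ by at most $1-\delta_B/2$.

Initially $\mathcal E\le\delta_B\|D(x^{(0)}-x^*)\|_1$, and at every step $\delta_A\|D(x^{(t)}-x^*)\|_1\le\mathcal E$. This proves (15).

As $\varepsilon\le\kappa_B/\kappa_A\le\delta_A/\delta_B$, it suffices to take $\lceil4\delta_B^{-1}\log(1/\varepsilon)\rceil$ outer steps. From $\hat\sigma\le\exp(-2/\sqrt{\hat\kappa})$, (10) and (12),

$$m_0=O\Big(\sqrt{\delta_B/(N\delta_A)}\,\big(N+\log(n\Gamma\kappa_A)\big)\Big).$$

Multiplying the two bounds gives (16). ∎

*Remark 3.* With $N=1$, a round has the same order of cost as an MMJ step. Taking $N$ of order $\log(n\Gamma\kappa_A)$, when admissible, replaces the logarithm in (16) by its square root. Theorem 4 shows that this square root cannot be removed.

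## 4 | WORST-CASE TEST PROBLEMS

We now prove the lower bounds. The test problems are analyzed exactly, and no machine computations are involved.

### 4.1 | Construction of the test problems

**Example 1** (A ring with domination). Let $0<\rho<1$, $t\in[0,1]$ and $\nu\ge3$. The indices are $(j,+)$ and $(j,-)$, with $j$ taken modulo $\nu$. The matrices $A$ and $B$ are symmetric with unit diagonal, and their only other nonzero entries are as follows.

- In both matrices, $(j,+)$ is coupled to $(j,-)$ by $-\rho t$.
- In $A$ only, $(j,-)$ is coupled to $(j+1,+)$ by $-\rho(1-t)$.

We choose $q$ so that $x^*_{(j,\pm)}=\pm1$. This is the alternating solution used in the experiments of Reference 1. Here $\Omega=I$, $0\le C_B\le C_A$ and $C_A\mathbf 1=\rho\mathbf 1$. So Assumption I holds, as do the hypotheses on $A$, $B$ and $\Omega$ in Theorem 2 of Reference 1.

**Example 2** (A chain without domination). Let $k,L\ge1$ be integers, $c>1$, and $n=2k(L+1)$. Give the index $n-s(L+1)-j$ the label $(s,j)$, where $0\le s<2k$ and $0\le j\le L$. We call $s$ the segment of the index. The symmetric matrices $A$ and $B$ are defined as follows.

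- In $A$, $(s,j)$ is coupled to $(s,j+1)$ by $-c^j$ for $0\le j<L$. Each diagonal entry is $1/\rho_A$ times the sum of the absolute off-diagonal entries in its column.
- In $B$, the diagonal is one, and $(s,L)$ is coupled to $(s+1,0)$ by $-\rho_B$ for $s<2k-1$.

Both are tridiagonal M-matrices. They satisfy Assumption II, and $\Gamma\le2c^{L}$.

### 4.2 | A remark on local methods

We call a deterministic method *local* if, for tridiagonal $A$ and $B$, the $i$th component of its approximation after $m$ rounds does not depend on $q_j$ for $j>i+m$. It may depend in any way on the other components of $q$, on the matrices, and on the initial guess. An approximation $(z,w)$ is read as $x=z-\Omega^{-1}w$.

Methods 1 and 2 are local, since they communicate only between coupled indices. MMAOR is local too, with one round per iteration, because the matrix multiplying $r$ in (3) is then lower triangular. This holds for all $\ell$, weights, relaxation parameters and positive diagonal parameter matrices. Direct solvers, multigrid, and methods based on global inner products are in general not local.

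**Lemma 2.** *Let $A,B$ be tridiagonal and satisfy Assumption I or II. Suppose that $r(x)=Fx-q$ on an open orthant, and that $Ff=e_n$, the last unit vector. Let $f'$ be obtained from $f$ by setting the components $i\ge n-m$ to zero. For every local method there are $q$ and $x^{(0)}$ with $x^{(0)}-x^*=\pm f$ for which the error after $m$ rounds is at least $\|f'\|$. The norm may be $\|\cdot\|_D$ or $\|D\,\cdot\|_1$.*

*Proof.* Choose $x^{(0)}$ so far inside the orthant that $x^{(0)}\pm f$ also lie in it. These two vectors are the solutions for $q=Fx^{(0)}\pm e_n$. After $m$ rounds, the two runs agree in the components $i<n-m$, where the solutions differ by $2f'$. The triangle inequality gives the claim for one of the runs. ∎

*Remark 4.* The factor in Theorem 1 is optimal among local methods, by a classical example [11]. Take $A=B=\operatorname{tridiag}(-\rho/2,1,-\rho/2)$, so that $F=A$. Since $\sigma+\sigma^{-1}=2/\rho$, the component $f_i$ is proportional to $\sigma^{-i}-\sigma^i$. Hence $\|f'\|_2/\|f\|_2\to\sigma^{m+1}$ as $n\to\infty$.

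### 4.3 | Results and analysis

For a symmetric LCP, the Jacobians of the MMJ map have real spectrum. Example 1 shows how far this fails for an HLCP, even under (2).

**Theorem 3.** *Let $0<\rho<1$ and $m\ge1$. There are a direct sum of problems from Example 1 and a unit vector $v$ with the following property. Suppose that $x^{(0)}-x^*$ is a multiple of $v$, that*

$$x^{(i+1)}\in x^{(0)}+\operatorname{span}\{r(x^{(0)}),\dots,r(x^{(i)})\},\qquad 0\le i<m,$$

*and that $x^{(0)},\dots,x^{(m-1)}$ lie in the orthant of $x^*$. Then*

$$\|x^{(m)}-x^*\|_2\ge\frac12\left(\frac{\kappa^{3/5}-1}{\kappa^{3/5}+1}\right)^m\|x^{(0)}-x^*\|_2.$$

The orthant condition holds for small initial errors whenever the coefficients of the method are unchanged by scaling the error. This includes Chebyshev, heavy-ball and Anderson acceleration of MMJ.

*Proof.* On the orthant, $r(x)=(I-P)(x-x^*)$, where $P$ is the Jacobian of the MMJ map. Hence $x^{(m)}-x^*=Q(P)(x^{(0)}-x^*)$ for a real polynomial $Q$ of degree at most $m$ with $Q(1)=1$. Call such polynomials admissible.

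On one ring,

$$(Pv)_{(j,+)}=\rho t\,v_{(j,-)},\qquad (Pv)_{(j,-)}=\rho t\,v_{(j,+)}+\rho(1-t)\,v_{(j+1,+)}.$$

If $\zeta^\nu=1$ and $\mu^2=t^2+t(1-t)\zeta$, then $\rho\mu$ is an eigenvalue of $P$, with an eigenvector of the form $v_{(j,\pm)}=\zeta^jv_{(0,\pm)}$. Let $\Sigma$ be the set of these $\mu$, as $t$ ranges over $[0,1]$ and $\zeta$ over the nonreal roots of unity.

We claim that the closure of $\Sigma$ contains the lens

$$\mathcal L=\{\mu\in\mathbb C:\ |\mu|^2+2\sqrt3\,|\operatorname{Im}\mu|\le1\}.$$

Since the nonreal roots of unity are dense in the circle, it suffices to find, for each $\mu\in\mathcal L$, a zero in $[0,1]$ of

$$W(t)=|\mu^2-t^2|^2-t^2(1-t)^2.$$

Clearly $W(1)\ge0$. With $s=|\mu|^{2/3}\in[0,1]$, expansion gives

$$W(s^2)=s^4\big[4(\operatorname{Im}\mu)^2-(1-s)^2(1+2s)\big].$$

For $\mu\in\mathcal L$,

$$4(\operatorname{Im}\mu)^2\le\tfrac13(1-s^3)^2=\tfrac13(1-s)^2(1+s+s^2)^2\le(1-s)^2(1+2s).$$

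Thus $W(s^2)\le0$, and the claim follows by continuity.

The lens is bounded by two circular arcs that meet at $\pm1$ with interior angle $\pi/3$. The map $\mu\mapsto(\mu-1)/(\mu+1)$ sends its exterior onto the sector $|\arg|<5\pi/6$. Therefore

$$\Psi(\mu)=\frac{1+\big(\frac{\mu-1}{\mu+1}\big)^{3/5}}{1-\big(\frac{\mu-1}{\mu+1}\big)^{3/5}}$$

maps the exterior of $\mathcal L$ conformally onto the exterior of the unit disk, and fixes infinity. The maximum principle for $Q(\rho\mu)/\Psi(\mu)^m$, evaluated at $\mu=1/\rho$, shows that every admissible $Q$ satisfies

$$\sup_{\mu\in\Sigma}|Q(\rho\mu)|\ge\max_{\mu\in\mathcal L}|Q(\rho\mu)|\ge\chi^m,\qquad \chi:=\frac1{\Psi(1/\rho)}=\frac{\kappa^{3/5}-1}{\kappa^{3/5}+1}.$$

The supremum on the left is a norm on the polynomials of degree at most $m$. By compactness of its unit sphere, there is a finite set $\Sigma_0\subset\Sigma$ on which every such polynomial reaches at least half of its norm.

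For probability vectors $(\pi_\mu)$ on $\Sigma_0$, the expression $\sum_\mu\pi_\mu|Q(\rho\mu)|^2$ is linear in $(\pi_\mu)$ and convex in $Q$. The minimax theorem provides one probability vector for which

$$\sum_{\mu\in\Sigma_0}\pi_\mu|Q(\rho\mu)|^2\ge\chi^{2m}/4\qquad\text{for every admissible }Q.$$

Take one ring for each $\mu\in\Sigma_0$, with a unit eigenvector $v_\mu$ as above. Since $\zeta^2\ne1$, we have $v_\mu^Tv_\mu=0$. Hence $\|\operatorname{Re}(av_\mu)\|_2^2=|a|^2/2$ for all $a\in\mathbb C$. The vector $v=\bigoplus_\mu\sqrt{2\pi_\mu}\operatorname{Re}v_\mu$ thus has norm one, and

$$\|Q(P)v\|_2^2=\sum_\mu\pi_\mu|Q(\rho\mu)|^2\ge\chi^{2m}/4.\qquad ∎$$

*Remark 5.* The exponent $3/5$ is exact for the linearized iteration. Let Assumption I and (2) hold, with $A$ symmetric and $a_{ij}b_{ij}\ge0$. On any open orthant, $P=J^*G'J$ in the notation of Theorem 1. In an orthonormal basis, $G'$ is a direct sum of blocks $\left(\begin{smallmatrix}0&a\\b&0\end{smallmatrix}\right)$ with $ab\ge0$ and $|a|,|b|\le\rho$. On the numerical range of such a block,

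$$|\operatorname{Re}\mu|+\sqrt3\,|\operatorname{Im}\mu|\le\sqrt{a^2-ab+b^2}\le\rho.$$

So the numerical range of $P$ lies in a rhombus with angle $\pi/3$ at the vertex $\rho$.

Beckermann [22] showed the following. If the numerical range lies in a compact convex set not containing $1$, with exterior conformal map $\Psi_0$, then some admissible $Q$ has $\|Q(P)\|\le3|\Psi_0(1)|^{-m}$. For our rhombus, the Schwarz–Christoffel formula gives $\log|\Psi_0(1)|=\Theta(\kappa^{-3/5})$ as $\rho\to1$.

We finally turn to problems without domination.

**Theorem 4.** *Let $1/2\le\rho_B\le\rho_A<1$, and measure errors in $\|D\,\cdot\|_1$, relative to the initial error.*

*(i) If $\rho_A=\rho_B=\rho$, every local method has worst-case error at least $\rho^{m+2}/2$ after $m$ rounds on the problems satisfying Assumption II. MMJ achieves $\rho^m$.*

*(ii) Let $0<\varepsilon\le\min\{2^{-8},\kappa_B/\kappa_A\}$ and $H\ge\kappa_A\log(1/\varepsilon)$. Consider all problems satisfying Assumption II with $n\le H$ and $\Gamma\le H$, and all initial guesses. The least number of rounds in which a local method can guarantee error at most $\varepsilon$ is*

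$$\Theta\Big(\min\big\{\kappa_A,\sqrt{\kappa_A\kappa_B\log H}\big\}\log(1/\varepsilon)\Big).$$

*Both lower bounds already hold for pairs of symmetric tridiagonal M-matrices.*

*Proof.* We begin with the upper bounds. Lemma 1 gives the one in (i), and shows that MMJ needs $O(\kappa_A\log(1/\varepsilon))$ rounds. For (ii), put $R=\delta_B/\delta_A$ and $N=\lceil\log H\rceil$, and note that $\log(n\Gamma\kappa_A)\le3\log H$. If $N\le R$, Theorem 2 gives $O(\sqrt{\kappa_A\kappa_B\log H}\,\log(1/\varepsilon))$ rounds. If $N>R$, then $\kappa_A=O(\sqrt{\kappa_A\kappa_B\log H})$, and MMJ suffices.

For the lower bounds, take Example 2 and the orthant in which exactly the components $(s,L)$ are negative. There $r(x)=(I-P)Dx-q$. The column $(s,j)$ of $P$ is that of $C_AD^{-1}$ if $j<L$, and that of $C_B$ if $j=L$.

To describe $P$, consider the random walk on $\{0,\dots,L\}$ that starts at $0$ and stops on reaching $L$. From $0$ it moves to $1$. From $0<j<L$ it moves up with probability $c/(c+1)$, and down otherwise. For $j<L$, column $(s,j)$ of $P$ contains these probabilities, multiplied by $\rho_A$, within segment $s$. Column $(s,L)$ has the single entry $\rho_B$ in row $(s+1,0)$, and is zero in the last segment. Thus, although $A$ and $B$ are symmetric, consecutive segments are coupled in one direction only.

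Let $f$ solve $(I-P)Df=e_n$, so that $Df=\sum_{i\ge0}P^ie_n\ge0$. Segment $0$ receives a unit source at $(0,0)$. Segment $s+1$ receives the source $\rho_B(Df)_{(s,L)}$ at $(s+1,0)$. Hence the part of $Df$ on segment $s$ is $\theta^s$ times its part on segment $0$, where

$$\theta=\rho_B(Df)_{(0,L)}=\rho_B\,\mathbb E\big[\rho_A^{T}\big]<1$$

and $T$ is the duration of the walk.

If $m<k(L+1)$, all indices in the segments $s\ge k$ are smaller than $n-m$. By Lemma 2, the worst-case relative error after $m$ rounds is then at least

$$\frac{\sum_{s=k}^{2k-1}\theta^s}{\sum_{s=0}^{2k-1}\theta^s}=\frac{\theta^k}{1+\theta^k}\ge\frac{\theta^k}2. \tag{19}$$

For (i), take $L=1$ and $k=\lfloor m/2\rfloor+1$. Then $T=1$ and $\theta=\rho^2$, and (19) gives the claim.

For (ii), let $t_j$ be the expected time for the walk to pass from $j$ to $j+1$. Then $t_0=1$ and $ct_j=c+1+t_{j-1}$. By induction, $t_j\le1+2/(c-1)$. Choose

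$$\Lambda=\log\frac H2,\qquad L=\big\lfloor\min\{R,\sqrt{R\Lambda}\}\big\rfloor,\qquad c=\exp(\Lambda/L),\qquad k=\Big\lfloor\frac{\log_2(1/\varepsilon)}{16\,\delta_B}\Big\rfloor.$$

The hypotheses give $H>16$, so $\Lambda\ge\frac12\log H\ge1$ and $L\ge1$. They also give $k\ge1$. The example belongs to the prescribed class, because

$$\Gamma\le2c^L=H,\qquad n\le4kR\le\frac{\log_2(1/\varepsilon)}{4\delta_A}\le H.$$

Since $c-1\ge\Lambda/L$, we have $\mathbb E[T]\le L+2L^2/\Lambda\le3R$. We now use Jensen's inequality and the bound $1-\delta\ge4^{-\delta}$, valid for $0\le\delta\le1/2$:

$$\theta\ge\rho_B\,\rho_A^{3R}\ge4^{-\delta_B-3R\delta_A}=2^{-8\delta_B}.$$

So (19) is at least $\sqrt\varepsilon/2>\varepsilon$. The required number of rounds is therefore at least

$$k(L+1)\ge\frac{\log_2(1/\varepsilon)}{32}\min\left\{\frac1{\delta_A},\sqrt{\frac{\Lambda}{\delta_A\delta_B}}\right\},$$

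which has the stated order. ∎

## 5 | CONCLUSIONS

The domination condition (2) entered the theory of modulus-based multisplitting as a sufficient condition for convergence. It also governs how much can be gained from symmetry.

With domination, an HLCP with a symmetric $H_+$-matrix $A$ can be solved at the Chebyshev rate familiar from linear systems. Extrapolating the Jacobi method does not achieve this in the worst case, but a multisplitting with one piece per edge does.

Without domination, the sign pattern of the solution can assemble a one-way chain from two symmetric matrices. For diagonally dominant pairs, in the range of Theorem 4, the optimal number of local rounds per digit of accuracy then has order $\min\{\kappa_A,\sqrt{\kappa_A\kappa_B\log H}\}$.

These are worst-case results with given parameters. An adaptive choice of $\tau$ and the performance of the methods on GPUs remain to be studied.

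## REFERENCES

1. Mezzadri F. Modulus-based synchronous multisplitting methods for solving horizontal linear complementarity problems on parallel computers. Numer Linear Algebra Appl. 2020;e2319.
2. Bai Z-Z. Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer Linear Algebra Appl. 2010;17:917–933.
3. Mezzadri F, Galligani E. Modulus-based matrix splitting methods for horizontal linear complementarity problems. Numer Algorithms. 2020;83:201–219.
4. Zheng H, Vong S. On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices. Appl Math Comput. 2020;369.
5. Mezzadri F, Galligani E. Splitting methods for a class of horizontal linear complementarity problems. J Optim Theory Appl. 2019;180:500–517.
6. Li C-X, Wu S-L. The extended horizontal linear complementarity problem: iterative methods and error analysis. arXiv:2509.14491.
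7. O'Leary DP, White RE. Multi-splittings of matrices and parallel solution of linear systems. SIAM J Alg Discr Methods. 1985;6:630–640.
8. Bai Z-Z, Zhang L-L. Modulus-based synchronous multisplitting iteration methods for linear complementarity problems. Numer Linear Algebra Appl. 2013;20:425–439.
9. Zhang Y, Zheng H, Vong S, Lu X. A two-step parallel iteration method for large sparse horizontal linear complementarity problems. Appl Math Comput. 2023;438.
10. Golub GH, Varga RS. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer Math. 1961;3:147–168.
11. Nesterov Y. Introductory lectures on convex optimization. Boston, MA: Kluwer, 2004.
12. Lions PL, Mercier B. Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal. 1979;16:964–979.
13. Giselsson P, Boyd S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans Autom Control. 2017;62:532–544.
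14. Giselsson P. Tight global linear convergence rate bounds for Douglas–Rachford splitting. arXiv:1506.01556.
15. França G, Bento J. How is distributed ADMM affected by network topology? arXiv:1710.00889.
16. Ma M, Li B, Giannakis GB. Tight linear convergence rate of ADMM for decentralized optimization. arXiv:1905.10456.
17. Lin H, Mairal J, Harchaoui Z. A universal catalyst for first-order optimization. Adv Neural Inf Process Syst. 2015;28.
18. Scaman K, Bach F, Bubeck S, Lee YT, Massoulié L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. Proceedings of the 34th International Conference on Machine Learning, 2017.
19. Driscoll TA, Toh K-C, Trefethen LN. From potential theory to matrix iterations in six steps. SIAM Rev. 1998;40:547–578.
20. Harmer GP, Abbott D. Losing strategies can win by Parrondo's paradox. Nature. 1999;402:864.
21. Carne TK. A transmutation formula for Markov chains. Bull Sci Math. 1985;109:399–405.
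22. Beckermann B. Image numérique, GMRES et polynômes de Faber. C R Math Acad Sci Paris. 2005;340:855–860.
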